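\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\acts}{\mathcal{A}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\states}{\mathcal{X}}
\newcommand{\hypo}{\mathcal{H}}
\newcommand{\net}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\hells}{D^{2}_{H}}
\newcommand{\bel}{\overline{\theta}}
\newcommand{\sdec}{\mathrm{dec}^{s}}
\newcommand{\fdec}{\mathrm{dec}^{f}}
\newcommand{\REG}{\mathbf{REG}}
\newcommand{\SF}{\mathbf{SF}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1.}}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theo}{Theorem}
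\newtheorem{lemm}{Lemma}
\newtheorem{exam}{Example}

\title{Regret Bounds for Robust Decision Making\\ Without Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the regret theory of Appel and Kosoy \cite{AK} for robust (multivalued) models to models with memory. The constraint on nature may depend on the entire history, and the environment is never reset. We introduce a \emph{stopped} decision-estimation coefficient and compare it with the minimax \emph{shortfall}, a form of regret in which lucky runs do not offset unlucky ones. For every finite class $\hypo$, the two agree up to a factor of $O(\ln(T|\hypo|)\ln T)$, with no mixing, communication or growth condition. The upper bound extends to covering numbers. For expected regret, the coefficient characterizes power-law learnability, and for single-valued models it is also tight above the noise level. Memory forces a change of method: a coefficient based on Markov beliefs can be $O(\ln T)$ when the regret is $\Omega(\sqrt T)$. As applications, we obtain $\tilde O(\sqrt T)$ regret for robust linear models with state, and for average-reward robust MDPs with bounded transition densities, independently of the number of states. Our algorithms are not computationally efficient.
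\end{abstract}

\section{Introduction}

A robust model does not say what will happen after an action. It names a convex set of outcome distributions, from which nature may choose adversarially. The main theorem of Appel and Kosoy \cite{AK} bounds the regret against the maximin value of such a model by a \emph{fuzzy decision-estimation coefficient} (DEC). For a finite class $\hypo$, their Theorems 1 and 2 give regret
\begin{equation}\label{eq:ak}
O\left(T\cdot\fdec_{\sqrt{\beta/T}}(\hypo)+\sqrt{T\ln T}\right),\qquad \beta=\ln(T|\hypo|).
\end{equation}
They also prove a lower bound with a smaller exponent. When estimation is feasible, the two bounds characterize power-law learnability.

This theory shares an assumption with the other DEC theories \cite{FKQR,FGH,CR,LWZ}: the models are \emph{memoryless}. Nature may react to the past, but the set of choices that a model allows is the same in every round. Reinforcement learning fits this pattern when it is divided into episodes with a reset between them. Many problems have no resets.

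\begin{exam}
An agent restocks a warehouse. Demand obeys only loose constraints, and today's order determines which sales are possible for weeks afterwards.
\end{exam}

\begin{exam}
A rover can test a hypothesis about the terrain only by driving to a distant site. The trip costs reward, and the weather may interrupt it in ways that no model pins down.
\end{exam}

Three routes around the assumption are available, and none gives a characterization.

One can cut time into artificial episodes of length $\ell$. In general each cut loses a constant amount of reward, and the second term of \eqref{eq:ak} grows to about $\sqrt{\ell T}$. The resulting guarantee is no better than $T^{2/3}$.

One can use results on general environments \cite{RH,LHS}. These allow arbitrary history dependence, but their guarantees are either asymptotic or linear in the number of hypotheses.

Finally, one can assume a particular structure and apply optimism. This has been done for tabular average-reward MDPs \cite{JOA,Fruit}, for stochastic games with an observed opponent \cite{WHL}, for MDPs with known uncertainty sets \cite{LXM}, and under eluder-type conditions \cite{HZY}. Such results give sufficient conditions for learning. Recent progress on unobserved adversaries \cite{LLRZ,KP} concerns episodic and bandit problems.

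We remove the assumption from the general theory. We define a stopped DEC, $\sdec_L(\hypo)$. It is the reward that a planner who \emph{knows} the environment must give up, within $L$ rounds, to obtain a constant amount of evidence against a model that promises more. For every finite class of robust models with memory, the minimax shortfall $\SF^*$ satisfies
\[
\tfrac18\,\sdec_T(\hypo)\ \le\ \SF^*(T)\ \le\ O(\beta\ln T)\cdot\left(1+\sdec_{\lceil T/\beta\rceil}(\hypo)\right).
\]
For memoryless classes the upper bound gives back \eqref{eq:ak}, up to a logarithmic factor and with $\sqrt{\beta T}$ as the second term. To our knowledge, this is the first characterization of its kind without episodes, even for single-valued models.

The algorithm has no estimation oracle. A minimax argument produces an experiment that either earns a target reward or weakly refutes the models promising that reward. Boosting makes the refutation strong, and an amortized search finds the right target.

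Several ingredients are borrowed. The hard constraint on information comes from \cite{FGH}, and the use of a probability in place of an expected loss from \cite{CFHQRX}. Testing against convex sets goes back to Le Cam \cite{LeCam}. Combining certificates at a cost of $\ln|\hypo|$ follows Heged\H{u}s \cite{Heg}, and we carry it out with Hedge \cite{FS}. The fattening of models is from \cite{AK}.

Some gaps remain. The factor $\ln|\hypo|$ is the estimation gap familiar from the memoryless theory, and we do not close it. We work with covering numbers, and do not treat the arbitrary oracles and losses that \cite{AK} allows. For the \emph{expected} regret of multivalued models, our lower bound has only the exponent of the one in \cite{AK}. Example \ref{ex:gap} shows that with memory, expected regret and shortfall can differ polynomially.

\subsection{Notation and General Framework}

The set $\obs$ of observations is finite. The set $\acts$ of actions is arbitrary, and distributions on it are taken to have finite support. We write $\Box\obs$ for the nonempty closed convex subsets of $\Delta\obs$. The squared Hellinger distance is $\hells(\mu,\nu)=1-\sum_o\sqrt{\mu(o)\nu(o)}$, so that $\hells\le D_{TV}\le\sqrt2D_H$. For either distance, $D(\mu\to\Psi):=\min_{\nu\in\Psi}D(\mu,\nu)$.

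There is a set $\states$ of states and a known rule which maps a state, an action and an observation to the next state. The state may be the whole history. The reward function $r:\states\times\acts\times\obs\to[0,1]$ is known. Round $t$ has state $x_t$, action $a_t$, observation $o_t$ and reward $r_t$. The agent is told the start state $x=x_1$.

A \emph{model} is a function $M:\states\times\acts\to\Box\obs$. An \emph{environment} $\theta$ maps each finite history to a function $\acts\to\Delta\obs$, and $\theta_t$ denotes its value in round $t$. Given the start state, $\theta\models M$ means that $\theta_t(a)\in M(x_t,a)$ for every history and action. A policy $\pi$ and an environment induce a law $\theta\bowtie\pi$ on histories. The framework of \cite{AK} is the case $|\states|=1$.

The maximin value of a model and its \emph{gain} are
\[
\val^M_T(x):=\sup_\pi\inf_{\theta\models M}\E_{\theta\bowtie\pi}\sum_{t=1}^Tr_t,
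\qquad
v_M:=\lim_{T\to\infty}\frac1T\inf_x\val^M_T(x).
\]
The limit exists by superadditivity. Write $S_t(u):=tu-\sum_{k\le t}r_k$ for the shortfall relative to a target $u$. The regret and the shortfall of an algorithm are
\begin{align*}
\REG(\pi,M,T)&:=\sup_{x,\ \theta\models M}\Big(\val^M_T(x)-\E_{\theta\bowtie\pi}\sum_{t=1}^Tr_t\Big),\\
\SF(\pi,M,T)&:=\sup_{x,\ \theta\models M}\E_{\theta\bowtie\pi}\Big[\max_{0\le t\le T}S_t(v_M)\Big].
\end{align*}
Applying $\inf_\pi\sup_{M\in\hypo}$ gives $\REG^*(T)$ and $\SF^*(T)$. The two are linked by
\[
\REG(\pi,M,T)\le\SF(\pi,M,T)+\spn(T),\qquad
\spn(T):=\sup_{M\in\hypo,\ x,\ t\le T}\left|\val^M_t(x)-tv_M\right|.
\]
For memoryless classes, $\spn(T)=0$ and $\REG$ is the regret of \cite{AK}. If there are traps, then $\spn(T)$ is linear. Our shortfall bounds still hold in that case, but they say nothing about regret.

We say that $\hypo$ has \emph{bias span} $B$ if for each $M\in\hypo$ there is a function $\psi_M:\states\to[0,B]$ with
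\begin{equation}\label{eq:bellman}
v_M+\psi_M(x)=\max_{a}\min_{\mu\in M(x,a)}\E_{o\sim\mu}\left[r(x,a,o)+\psi_M(x')\right],
\end{equation}
where $x'$ is the next state. A maximizing action is denoted by $\pi_M(x)$. Backward induction then gives $\spn(T)\le B$. This condition is assumed only where stated.

\section{Stopping the Decision-Estimation Coefficient}

For a memoryless class, the fuzzy DEC of \cite{AK} is
\[
\fdec_\eps(\hypo):=\sup_{\overline M}\inf_{p\in\Delta\acts}\sup_{\nu}
\left\{\E_{M\sim\nu,a\sim p}\big[v_M-f^{\overline M}(a)\big]\ \middle|\ \E_{M\sim\nu,a\sim p}\,\hells\big(\overline M(a)\to M(a)\big)\le\eps^2\right\}.
\]
Here $\overline M:\acts\to\Delta\obs$ is a belief, $f^{\overline M}$ is its mean reward, and $\nu$ ranges over sub-probability distributions on $\hypo$. This quantity compares regret per round with information per round.

With memory, a useful experiment may take many rounds. Its cost is paid before its information arrives, and further evidence against a model that is already refuted has no value. We therefore compare two clocks, and ask whether the shortfall or the evidence reaches its threshold first.

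A \emph{belief} is now any environment $\bel$. Along a history, the evidence that it accumulates against a model $M$ is
\[
\Lambda_t(M):=\sum_{k=1}^t\hells\big(\bel_k(a_k)\to M(x_k,a_k)\big).
\]
Fix a horizon $L$, a target $u$ and a budget $R>0$. Let $\tau$ be the first time at which $S_\tau(u)\ge R$, and put
\[
\hypo_u:=\{M\in\hypo\mid v_M\ge u\},\qquad
\Miss(M):=\{\tau\le L\text{ and }\Lambda_\tau(M)\le 1/16\}.
\]

\begin{defi}[Stopped Decision-Estimation Coefficient]
\[
\sdec_L(\hypo):=\inf\left\{R>0\ \middle|\ \sup_{u,\,x,\,\bel}\ \inf_\pi\ \sup_{M\in\hypo_u}\prob_{\bel\bowtie\pi}\big(\Miss(M)\big)\le\frac12\right\},
\]
where $u$ ranges over the targets with $\hypo_u\neq\varnothing$.
\end{defi}

The event $\Miss(M)$ shrinks as $R$ grows and expands as $L$ grows. Hence every $R>\sdec_L(\hypo)$ satisfies the condition, and the coefficient is nondecreasing in $L$. It is a total over $L$ rounds, and is at most $L$.

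The inner problem involves no learning. The policy is chosen with $\bel$ known, all observations come from $\bel$, and every $\Lambda_t(M)$ can be computed exactly along the way. Without memory, it can be bounded one round at a time.

\begin{prop}\label{p:fuzzy}
If $|\states|=1$, then $\sdec_L(\hypo)\le 6L\cdot\fdec_{1/\sqrt L}(\hypo)+2\sqrt L$.
\end{prop}

One might hope that in general it suffices to consider \emph{Markov} beliefs, which depend only on the time, the state and the action. These are the direct analogue of the beliefs $\overline M$ above. They do not suffice.

\begin{prop}\label{p:markov}
For every positive multiple $m$ of $5$, there is a class of $m$ models, all with gain $1$ and bias span $0$, such that $\sdec_{m^2}(\hypo)\ge m/5$ and $\REG^*(m^2)\ge m/40$. If only Markov beliefs are allowed in the definition, its coefficient is $O(\ln m)$ for every $L$.
\end{prop}

In this example, nature benefits from remembering which model it has already contradicted.

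\subsection{Upper Bounds with the Ladder Algorithm}

The distance between two models is the supremum over $x,a$ of the Hausdorff distance, with respect to $D_H$, between their sets. Let $\mathcal N(\hypo,\eps)$ be the least size of an $\eps$-cover of $\hypo$ by its own members. Fix $T\ge3$ and define
\[
\Gamma(n):=\min\left\{n,\ \inf_{L\ge1}\left(\frac nL+\ln\big(T\,\mathcal N(\hypo,\eps_L)\big)\right)\big(1+\sdec_L(\hypo)\big)\right\},\qquad \eps_L:=\frac1{16\sqrt L}.
\]
This function is nondecreasing and at least $1$.

Section \ref{s:ref} constructs a subroutine $\textsc{Pursue}(u,n)$, which plays between $1$ and $n$ rounds. Its shortfall relative to $u$ never exceeds $c_1\Gamma(n)$, for an absolute constant $c_1$. If a true model has gain at least $u$, the subroutine is very unlikely to quit before round $n$.

It remains to choose the targets. The problem resembles posted pricing \cite{KL}: a target that is too high has a fixed cost, and one that is too low has a cost in every round. There is an extra difficulty. Nature may honor an excessive target for a while, so success certifies nothing about the gain. The Ladder algorithm therefore keeps only an upper bound $U$. It lengthens its attempts after a success and shortens them after a failure. In the analysis, the surplus earned during misleading successes pays for the later failures.

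\begin{algorithm}[ht]
\caption{Ladder}
\textbf{Parameters:} rounds $T$, class $\hypo$, budgets $G_j=c_1\Gamma(2^j)$\;
$U\gets\sup_{M\in\hypo}v_M$, \ $j\gets0$\;
\While{fewer than $T$ rounds have been played}{
  $u\gets U-G_j/2^j$\;
  Call $\textsc{Pursue}(u,2^j)$ from the current state\;
  \eIf{it played all $2^j$ rounds}{$j\gets j+1$\;}{$U\gets u$, \ $j\gets j-1$\;}
}
\end{algorithm}

\begin{theo}\label{t:upper}
There is an absolute constant $c$ such that, for every class $\hypo$, every $T\ge3$ and every $M\in\hypo$,
\[
\SF(\mathrm{Ladder},M,T)\le c\sum_{j=0}^{\lfloor\log_2T\rfloor}\Gamma(2^j).
\]
For every start state and $\theta\models M$, the same bound holds for $\max_{t\le T}S_t(v_M)$ with probability at least $1-1/T$.
\end{theo}

For a finite memoryless class with $\beta\le T$, Proposition \ref{p:fuzzy} and the choice $L=\lceil T/\beta\rceil$ give $\Gamma(T)=O\big(T\cdot\fdec_{\sqrt{\beta/T}}(\hypo)+\sqrt{\beta T}\big)$. This is the comparison with \eqref{eq:ak} stated in the introduction. If one uses a bound on $\Gamma$ that grows like a positive power, the sum is geometric and there is no extra factor of $\ln T$.

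\subsection{Lower Bounds}

\begin{theo}\label{t:lower}
For every class, every algorithm and every $R<\sdec_T(\hypo)$, there are a model $M\in\hypo$, a start state and an environment $\theta\models M$ under which $\max_{0\le t\le T}S_t(v_M)\ge R$ with probability at least $1/8$. In particular, $\SF^*(T)\ge\sdec_T(\hypo)/8$.
\end{theo}

\begin{coro}\label{c:finite}
For every finite class and every $T\ge 3$, with $\beta=\ln(T|\hypo|)$,
\[
\tfrac18\,\sdec_T(\hypo)\le\SF^*(T)\le O(\beta\ln T)\left(1+\sdec_{\lceil T/\beta\rceil}(\hypo)\right)\le O(\beta\ln T)\big(1+\sdec_T(\hypo)\big).
\]
More generally, if $\ln\mathcal N(\hypo,\eps)\le\eps^{-o(1)}$, then $1+\SF^*(T)=T^{o(1)}\big(1+\sdec_T(\hypo)\big)$.
\end{coro}

The next proposition transfers the lower bound to regret at a fixed horizon.

\begin{prop}\label{p:reg}
The following hold for every $T$.
\begin{enumerate}
\item[(i)] For every algorithm,
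$\displaystyle\sup_{M,\,x,\,\theta\models M}\E\Big[\big(\val^M_T(x)-{\textstyle\sum_{t\le T}}r_t\big)_+\Big]\ge\tfrac18\big(\sdec_T(\hypo)-2\,\spn(T)\big)$.
\item[(ii)] If all models are single-valued and $\hypo$ has bias span $B$, then
\[\REG^*(T)\ge\tfrac18\,\sdec_T(\hypo)-4(B+1)\sqrt T.\]
\item[(iii)] For every class and every $L\ge T$,
\[\REG^*(T)\ge\frac TL\left(\tfrac18\,\sdec_L(\hypo)-2\sqrt{TL}\right)-\spn(T).\]
\end{enumerate}
\end{prop}

Part (ii) covers ordinary MDPs, and also POMDPs when the state is taken to be the history. To read part (iii), suppose that $\sdec_L(\hypo)\asymp L^{1-p/2}$ with $0<p<1$. This is the scaling that Proposition \ref{p:fuzzy} associates with $\fdec_\eps\asymp\eps^p$. Taking $L$ to be a large multiple of $T^{1/(1-p)}$ gives $\REG^*(T)+\spn(T)=\Omega\big(T^{1-\frac{p}{2(1-p)}}\big)$. This is the exponent of \cite[Proposition 3]{AK}, now for models with memory. It suffices to extend the characterization of learnability.

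\begin{coro}\label{c:power}
Suppose that $\ln\mathcal N(\hypo,\eps)=O(\eps^{-k})$ for some $k>0$, and that $\spn(T)=O(T^b)$ for some $b<1$. Then $\REG^*(T)=O(T^q)$ for some $q<1$ if and only if $\sdec_L(\hypo)=O(L^s)$ for some $s<1$.
\end{coro}

Part (ii) fails for multivalued models, because a generous nature can cancel losses on average.

\begin{exam}\label{ex:gap}
Take $100T$ models, distinguished by a secret index, and let $\ell<T$. Time is divided into cycles. The first round of a cycle pays $1/2$ and shows a fair coin. After heads come $\ell$ rounds in which nature either pays $1$, or pays $1/2$ and announces the index. After tails come $\ell$ rounds which pay $1/2$ for naming the index and $0$ otherwise. The gain is $1/2$ and the bias span is $0$.

An agent that names the index once it is announced has expected regret at most $\ell$, by optional stopping. Now let the index be uniformly random and never announced. Any agent fails to name it with probability at least $0.99$, and its shortfall is then a random walk with steps $\pm\ell/2$. So $\REG^*(T)\le\ell$, whereas $\SF^*(T)=\Omega(\sqrt{\ell T})$.
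\end{exam}

\section{Robust Online Refutation}\label{s:ref}

\subsection{Trials and Plans}

Fix $L$, a target $u$ with $\hypo_u\ne\varnothing$, and $R=\sdec_L(\hypo)+1$. Take a smallest $\eps_L$-cover of $\hypo$, and choose one member of $\hypo_u$ from each of its balls that meets $\hypo_u$. Call the resulting set $\net$. For $N\in\net$, define the fattened model
\[
N^+(x,a):=\{\mu\in\Delta\obs\mid D_H(\mu\to N(x,a))\le2\eps_L\}.
\]
These sets are convex because $\hells$ is jointly convex. Every $M\in\hypo_u$ is contained in some $N^+$.

A \emph{trial} follows a policy from the current state. It \emph{fails}, and ends, as soon as its own shortfall relative to $u$ reaches $R$. Otherwise it ends after $L$ rounds.

\begin{defi}[Plan]
A plan at a state consists of a policy $\pi$ and, for each $N\in\net$, a function $\phi_N$ from trial histories to $[-1,1]$, such that $\E_{\theta\bowtie\pi}[\phi_N]\le0$ for all $\theta\models N^+$.
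\end{defi}

We think of $\phi_N$ as a score against $N$. The coefficient supplies a good policy for each known environment. The next proposition replaces this family of policies by one randomized plan that works in every environment, including those consistent with no model.

\begin{prop}\label{p:plan}
For every state and every $w\in\Delta\net$, there is a finitely supported distribution on plans such that, in every environment,
\[
\E\Big[\sum_{N\in\net}w(N)\phi_N\Big]\ge\frac1{66}\left(\prob(\text{the trial fails})-\frac23\right).
\]
\end{prop}

\subsection{Boosting}

If most trials fail, the weighted score grows. By moving weight towards models with low scores, we force every score to grow. This is very unlikely for a fattened model that is true.

\begin{algorithm}[ht]
\caption{$\textsc{Pursue}(u,n)$}
\lIf{$\Gamma(n)=n$}{play $n$ arbitrary rounds and return}
Choose $L$ attaining the infimum in $\Gamma(n)$ within a factor of $2$, and form $R$ and $\net$\;
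$K\gets\lceil4n/L+c_0\ln(T^2|\net|)\rceil$ with $c_0=3\cdot10^7$, \ $\eta\gets\sqrt{2\ln|\net|/K}$\;
\For{$1\le k\le K$}{
  Let $w_k(N)$ be proportional to $\exp\big(-\eta\sum_{i<k}\phi_{i,N}\big)$\;
  Draw a plan from Proposition \ref{p:plan}, for $w_k$ and the current state\;
  Play its trial, returning at once if the total number of rounds reaches $n$\;
  Record the scores $\phi_{k,N}$\;
}
\end{algorithm}

\begin{theo}\label{t:pursue}
There is an absolute constant $c_1$ with the following property. From any state and in any environment, $\textsc{Pursue}(u,n)$ plays between $1$ and $n$ rounds, and its shortfall relative to $u$ is at most $c_1\Gamma(n)$ at all times. If $\theta\models M$ for some $M\in\hypo_u$, it plays all $n$ rounds with probability at least $1-T^{-2}$.
\end{theo}

\section{Novel Regret Bounds}

In both applications we show that $\sdec_L(\hypo)\le D\sqrt L$ and $\ln(T\mathcal N(\hypo,\eps_L))\le\beta'$ for all $L\le T$, where $D,\beta'\ge1$. Use $\Gamma(n)\le n$ when $n\le\beta'$, and $L=\lceil n/\beta'\rceil$ otherwise. This gives $\Gamma(n)=O(D\sqrt{\beta' n})$ for $n\le T$, so Theorem \ref{t:upper} yields
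\begin{equation}\label{eq:root}
\SF^*(T)=O\big(D\sqrt{\beta' T}\big).
\end{equation}

\subsection{Robust Linear Models with State}

Let the models $M_z$ be indexed by a subset of the unit ball of $\mathbb R^Z$. Suppose there are $\kappa,F\ge1$ and matrices $\Phi(x,a,\mu)$ of operator norm at most $F$ such that, for all $x,a,\mu,z$,
\begin{equation}\label{eq:lin}
\|\Phi(x,a,\mu)z\|_2\le D_{TV}\big(\mu\to M_z(x,a)\big)\le\kappa\|\Phi(x,a,\mu)z\|_2.
\end{equation}
With a single state, inequalities of this form underlie the analysis in \cite{AK} of the robust linear bandits of \cite{Kosoy}. The rate $Z\sqrt T$ obtained there survives the introduction of an arbitrary state space.

\begin{theo}\label{t:lin}
If \eqref{eq:lin} holds and $\hypo$ has bias span $B$, then $\SF^*(T)$ and $\REG^*(T)$ are
\[O\big((B+1)\kappa Z\sqrt T\ln(\kappa FT)\big).\]
\end{theo}

\subsection{Average-Reward RMDP Learning}

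In a robust MDP (RMDP), the observation is the next state, so $\states=\obs$. Let there be $A<\infty$ actions. We say that $\hypo$ has \emph{density bound} $C$ if there is a $\rho\in\Delta\states$ such that $\mu\le C\rho$ pointwise for all $M,x,a$ and $\mu\in M(x,a)$. This is a one-step version of coverability \cite{XFBJK}. It always holds with $C=|\states|$, and it holds with $C=d$ if all transitions are mixtures of $d$ fixed distributions. It does not require the dynamics to mix.

\begin{theo}\label{t:rmdp}
For a class of RMDPs with bias span $B$ and density bound $C$,
\[
\sdec_L(\hypo)\le88(B+2)\sqrt{A(C+1)L}.
\]
If $\hypo$ is finite, then $\SF^*(T)$ and $\REG^*(T)$ are $O\big((B+1)\sqrt{CAT\ln(T|\hypo|)}\big)$.
\end{theo}

The transition sets may have any convex shape, nature's choices are not observed, and the number of states does not appear. The proof plans against a nature that is fined for contradicting the surviving models. A fine of this kind is used for bandits in \cite{KP}, and we truncate the bias function in the manner of \cite{Fruit}. Every change of plan can cost about $B$. To keep changes rare, we \emph{trim} the fine, so that a plan stays valid until a noticeable fraction of the models has been refuted.

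\appendix

\section{Basic Propositions}

Throughout the proofs, a model is \emph{refuted} once its evidence exceeds $1/16$. We often use the following consequence of Doob's $L^2$ inequality. If each increment of a martingale $Y$ with $Y_0=0$ lies, conditionally on the past, in an interval of length $b$, then
\begin{equation}\label{eq:doob}
\E\max_{t\le n}|Y_t|\le b\sqrt n.
\end{equation}

\pf{Proof of Proposition \ref{p:fuzzy}}
Fix $u$, $\bel$ and a number $D>\fdec_{1/\sqrt L}(\hypo)$. In round $t$, play a distribution $p_t$ whose fuzzy value for the belief $\bel_t$ is at most $D$.

Let $M\in\hypo_u$ and $e_t=\E_{a\sim p_t}\hells(\bel_t(a)\to M(a))$. The measure that gives $M$ mass $\min(1,1/(Le_t))$ satisfies the constraint in the fuzzy DEC. Therefore
\[
u-\E_{a\sim p_t}f^{\bel_t}(a)\le D\max(1,Le_t)\le D(1+Le_t).
\]
Let $\sigma$ be the round in which $M$ is refuted, or $L$ if that is earlier. Then $\E\sum_{t\le\sigma}e_t=\E\Lambda_\sigma(M)\le17/16$. With \eqref{eq:doob}, this gives $\E\max_{0\le t\le\sigma}S_t(u)\le3LD+\sqrt L$. On $\Miss(M)$ we have $\tau\le\sigma$. By Markov's inequality, $\prob(\Miss(M))\le1/2$ when $R=6LD+2\sqrt L$. $\blacksquare$

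\pf{Proof of Proposition \ref{p:markov}}
Let $\acts=\obs=[m]$, and let the states be the subsets $I\subseteq[m]$. There is a model $M_i$ for each $i\in[m]$.
\begin{itemize}
\item In a state $I\ne[m]$, the reward is $1$ and the action $a$ is added to $I$. If $a\in I$, the least missing element is added instead. We set $M_i(I,a)=\Delta(I\setminus\{i\})$ if $I\setminus\{i\}$ is nonempty, and $M_i(I,a)=\Delta\obs$ otherwise.
\item In the state $[m]$, the action is a guess. The reward is $\mathbf 1_{o=a}$ and the next state is $\varnothing$. The model $M_i$ requires $o=i$ if $a=i$, and allows anything otherwise.
\end{itemize}
Guessing $i$ secures reward $1$ in every round under $M_i$, so the gain is $1$ and the bias span is $0$. A cycle from $\varnothing$ to $\varnothing$ takes $m+1$ rounds.

Consider the belief that keeps showing the first element added in the current cycle, and answers every guess $a$ with some $o\ne a$. Each cycle loses one unit of reward and produces evidence against at most two models. Take $u=1$, $x=\varnothing$ and $R=m/5$. Then $\tau=m(m+1)/5\le m^2$, and at least $3m/5$ models are missed on every path. So each policy misses some model with probability at least $3/5$, which proves $\sdec_{m^2}(\hypo)\ge m/5$. Since $S_t(1)$ is nondecreasing, regret equals shortfall here. Theorem \ref{t:lower} gives $\REG^*(m^2)\ge m/40$.

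Now fix a Markov belief. If it uses $\mu$ in a state with $2\le|I|<m$, the total new evidence against the models indexed by $I$ is
\begin{equation}\label{eq:half}
\sum_{i\in I}\left(1-\sqrt{\mu(I\setminus\{i\})}\right)\ge\frac12\sum_{i\in I}\big(1-\mu(I\setminus\{i\})\big)\ge\frac12.
\end{equation}
Suppose that $n$ models are unrefuted at the start of a cycle. We plan the cycle backwards, giving each index an initial credit equal to its current evidence. Start from $[m]$ and remove any element, which will be the last one added. Each removal determines a state $I$, the action played there and the time, and hence the distribution $\mu$. While $|I|\ge2$, add the corresponding evidence to the credits of the members of $I$. Then remove a member with credit above $1/16$ if there is one. Otherwise call the step \emph{bad} and remove any member.

By \eqref{eq:half}, a bad step distributes credit at least $1/2$. All its recipients are among the $n$ unrefuted indices, and still have credit at most $1/16$ afterwards. So there are at most $n/8$ bad steps. Counting also the first removal and the final element, at most $n/8+2$ models are unrefuted after the cycle. After $O(\ln m)$ cycles, each losing at most one unit, at most two remain. A start in the middle of a cycle loses at most one more unit.

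From then on, always guess an unrefuted index. A guess that fails with probability $q$ gives evidence $1-\sqrt{1-q}\ge q/2$ against that index. The expected further loss until all models are refuted is therefore at most $2\cdot2\cdot17/16$. No miss can occur after that. Markov's inequality finishes the proof. $\blacksquare$

\section{Upper Bounds}

\pf{Proof of Theorem \ref{t:upper}}
Fix $M$, a start state and $\theta\models M$. Call $j$ the \emph{level} of a call. A call is \emph{completed} if it plays $2^j$ rounds, and it \emph{quits} if it returns earlier. Calls at level $0$ are always completed, so $j\ge0$ throughout. Reaching level $j$ takes at least $2^j-1$ rounds, so only levels with $2^j\le T$ occur.

There are at most $T$ calls. By Theorem \ref{t:pursue}, with probability at least $1-1/T$ no call with $u\le v_M$ quits. We work on this event. Put $g=U-v_M$ and $\delta_j=G_j/2^j$. The gap $g$ is nonnegative and nonincreasing. A call at level $j$ can quit only if $g>\delta_j$, and it then lowers $g$ by $\delta_j$.

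Define the \emph{cost} of a stretch of rounds to be its shortfall relative to $v_M$. By Theorem \ref{t:pursue}, the first $s$ rounds of a call at level $j$ cost at most $G_j+s(\delta_j-g)$. Consequently:
\begin{itemize}
\item any initial segment of the call costs at most $2G_j$;
\item a completed call costs at most $2G_j-2^jg$;
\item a call that quits costs at most $G_j$.
\end{itemize}

Fix a time $t\le T$, and consider the calls that have finished by then. Pair each call that quits at level $j$ with the most recent completed call at level $j-1$. These two kinds of call alternate, since they are the crossings between levels $j-1$ and $j$. So the pairs are disjoint, and at most one completed call per level is unpaired.

Let $g$ be the gap at the start of the quitting call in a pair. The gap was at least $g$ during its partner, so the pair costs at most
\[
2G_{j-1}-2^{j-1}g+G_j\le3G_j-2^{j-1}g.
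\]
This is positive only if $g<6\delta_j$. Each quit at level $j$ lowers the gap by $\delta_j$, so at most six pairs at that level have positive cost.

The pairs thus cost at most $18\sum_jG_j$. The unpaired completed calls cost at most $2\sum_jG_j$, and so does the call in progress. Hence $S_t(v_M)\le22\sum_jG_j$ for all $t\le T$. The complementary event contributes at most $1\le\Gamma(1)$ to the expectation. $\blacksquare$

\pf{Proof of Corollary \ref{c:finite}}
Bound every term of Theorem \ref{t:upper} by $\Gamma(T)$. Take $L=\lceil T/\beta\rceil\le T$ for the first statement, and $L=T$ for the second. The lower bounds come from Theorem \ref{t:lower}. $\blacksquare$

\section{Lower Bounds}

\pf{Proof of Theorem \ref{t:lower}}
We may assume $R>0$. By definition, there are $u,x,\bel$ such that for the given algorithm $\pi$, some $M\in\hypo_u$ has $\prob_{\bel\bowtie\pi}(\Miss(M))>1/2$. Let $\theta_t(a)$ be a point of $M(x_t,a)$ nearest to $\bel_t(a)$ in Hellinger distance. Then $\theta\models M$.

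The number $\Lambda_t(M)$ is determined before $o_t$ is drawn. We can therefore define an environment $\theta'$ which follows $\theta$ in round $t$ if $\Lambda_t(M)\le1/16$, and follows $\bel$ otherwise. On $\Miss(M)$, the environments $\theta$ and $\theta'$ agree up to and including time $\tau$. They therefore give this event the same probability.

Along every history, the squared Hellinger distances between the choices of $\theta'$ and $\bel$ sum to at most $1/16$. Lemma \ref{l:aff} and the inequality $\prod_t(1-d_t)\ge1-\sum_td_t$ give $\hells(\theta'\bowtie\pi,\bel\bowtie\pi)\le1/16$. For any two laws and any event $E$, we have $|\sqrt{P(E)}-\sqrt{P'(E)}|\le\sqrt2D_H(P,P')$. Thus
\[
\prob_{\theta\bowtie\pi}(\Miss(M))\ge\left(\sqrt{1/2}-\sqrt{1/8}\right)^2=\frac18.
\]
On this event, $S_\tau(v_M)\ge S_\tau(u)\ge R$. $\blacksquare$

\pf{Proof of Proposition \ref{p:reg}}
(i) Use the environment just constructed. If $\Miss(M)$ occurs, let nature switch after time $\tau$ to a near-worst consistent response to the continuation of the algorithm. Up to an arbitrarily small error, the expected remaining reward is at most $\val^M_{T-\tau}(x_{\tau+1})\le(T-\tau)v_M+\spn(T)$. Conditionally on $\Miss(M)$, the mean of $\val^M_T(x)-\sum_tr_t$ is then at least $R-2\,\spn(T)$. The same holds for its positive part, which is nonnegative elsewhere.

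(ii) Let $\Delta_t\ge0$ be the amount by which $a_t$ falls short of the maximum in \eqref{eq:bellman}. Since $M$ is single-valued,
\[
S_t(v_M)=\sum_{k\le t}\Delta_k+Y_t+\psi_M(x_{t+1})-\psi_M(x_1),
\]
where $Y$ is a martingale satisfying \eqref{eq:doob} with $b=B+1$. The expected regret is at least $\E\sum_{k\le T}\Delta_k-2B$. The expected maximum shortfall is at most $\E\sum_{k\le T}\Delta_k+(B+1)\sqrt T+B$. So $\SF^*(T)\le\REG^*(T)+4(B+1)\sqrt T$, and Theorem \ref{t:lower} applies.

(iii) Take an algorithm whose $T$-round regret is at most $\varrho\ge0$ for all models. Play $L$ rounds, restarting it from the current state every $T$ rounds. The shortfall of a full block has conditional mean at most $\varrho+\spn(T)$, and lies in an interval of length $T$. A partial block adds at most $T\le\sqrt{TL}$. By \eqref{eq:doob},
\[
\SF^*(L)\le\frac LT\big(\varrho+\spn(T)\big)+2\sqrt{TL}.
\]
Apply Theorem \ref{t:lower} at horizon $L$ and rearrange. $\blacksquare$

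\pf{Proof of Corollary \ref{c:power}}
Suppose that $\sdec_L(\hypo)=O(L^s)$ with $0\le s<1$. The choice $L=\lceil T^{2/(k+2)}\rceil$ gives $\Gamma(T)=O\big(T^{1-2(1-s)/(k+2)}\big)$. Theorem \ref{t:upper} and the assumption on $\spn$ then give a sublinear power-law regret bound.

Conversely, suppose that $\REG^*(T)=O(T^q)$ with $q<1$. Proposition \ref{p:reg}(iii) with $T=\lfloor\sqrt L\rfloor$ gives $\sdec_L(\hypo)=O\big(L^{(1+\max(q,b))/2}+L^{3/4}\big)$. $\blacksquare$

\section{Hellinger Distance Lemmas}

In this appendix, fix a start state, a policy $\pi$ and a bounded stopping time $\sigma$. All laws are laws of the history $\omega$ stopped at $\sigma$. Only finitely many such histories can occur under $\pi$.

\begin{lemm}\label{l:aff}
Let $P,P'$ be the laws induced by environments $\theta,\theta'$, and put $d_t(\omega)=\hells(\theta_t(a_t),\theta'_t(a_t))$. There is a probability distribution $Q$ such that
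\[
\sqrt{P(\omega)P'(\omega)}=Q(\omega)\prod_{t\le\sigma}\big(1-d_t(\omega)\big)\quad\text{for all }\omega.
\]
\end{lemm}

Consider the environment that chooses $o$ with probability $\sqrt{\theta_t(a_t)(o)\,\theta'_t(a_t)(o)}/(1-d_t)$ if $d_t<1$, and chooses arbitrarily if $d_t=1$. Let $Q$ be the law it induces. The identity follows by multiplying over rounds, since the action probabilities are the same in all three laws. $\blacksquare$

\begin{lemm}\label{l:test}
For every belief $\bel$ and model $N$, there is a function $\phi$ with values in $[-1,1]$ such that $\E_{\theta\bowtie\pi}[\phi]\le0$ for all $\theta\models N$, and
\[
\E_{\bel\bowtie\pi}[\phi]\ge\tfrac1{66}\,\prob_{\bel\bowtie\pi}\big(\Lambda_\sigma(N)\ge1/64\big).
\]
\end{lemm}

Let $P$ be the law under $\bel$, and let $E=\{\Lambda_\sigma(N)\ge1/64\}$. Let $\mathcal P$ be the set of laws induced by environments consistent with $N$. Take $P'\in\mathcal P$ and apply Lemma \ref{l:aff} to $P,P'$. On $E$ we have $\sum_td_t\ge1/64$, so $1-\prod_t(1-d_t)\ge1-e^{-1/64}\ge1/65$. Also $Q\ge\sqrt{PP'}\ge\min(P,P')$ pointwise. Therefore
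\[
D_{TV}(P,P')\ge\hells(P,P')\ge\frac{Q(E)}{65}\ge\frac{P(E)-D_{TV}(P,P')}{65},
\]
which gives $D_{TV}(P,P')\ge P(E)/66$.

The set $\mathcal P$ is convex. Indeed, a mixture of two such laws is induced by an environment whose choice at each history is a convex combination of the two original choices. By the minimax theorem, there is a function $\chi$ with values in $[0,1]$ such that
\[
\E_P[\chi]-\sup_{P'\in\mathcal P}\E_{P'}[\chi]=\inf_{P'\in\mathcal P}D_{TV}(P,P').
\]
Take $\phi=\chi-\sup_{P'\in\mathcal P}\E_{P'}[\chi]$. $\blacksquare$

\section{Robust Online Refutation}

\pf{Proof of Proposition \ref{p:plan}}
Define the \emph{payoff} of a plan in an environment to be the left side of the desired inequality minus the right side.

We first show that every environment $\bel$ admits a plan with positive payoff. Since $R>\sdec_L(\hypo)$, there is a policy $\pi$ with $\prob_{\bel\bowtie\pi}(\Miss(N))\le3/5$ for all $N\in\net$. Let $\sigma=\min(\tau,L)$ be the end of the trial. The triangle inequality gives
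\[
\hells(\mu\to N(x,a))\le2\hells(\mu\to N^+(x,a))+8\eps_L^2,
\]
and hence $\Lambda_\sigma(N^+)\ge\Lambda_\sigma(N)/2-1/64$. If the trial fails and $\Miss(N)$ does not occur, it follows that $\Lambda_\sigma(N^+)\ge1/64$. Lemma \ref{l:test}, applied to $N^+$, provides a valid score with
\[
\E_{\bel\bowtie\pi}[\phi_N]\ge\tfrac1{66}\big(\prob_{\bel\bowtie\pi}(\text{the trial fails})-\tfrac35\big).
\]
Since $3/5<2/3$, the resulting plan has positive payoff.

Now represent an environment by the array $y(a_1,o_1,\dots,a_t,o_t)=\prod_{k\le t}\theta_k(a_k)(o_k)$, for $t\le L$. These arrays are exactly the $[0,1]$-valued solutions of $y(\varnothing)=1$ and $\sum_oy(h,a,o)=y(h)$. They form a convex set $\mathcal Y$, which is compact in the product topology. The payoff of a fixed plan is an affine function of finitely many coordinates of $y$.

The open sets on which the individual plans have positive payoff cover $\mathcal Y$. So finitely many plans, say $m$, suffice. Their payoffs map $\mathcal Y$ to a compact convex subset of $\mathbb R^m$ that is disjoint from the nonpositive orthant. A separating functional has nonnegative coefficients. After normalization, it is a mixture of these plans with positive payoff on all of $\mathcal Y$. $\blacksquare$

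\pf{Proof of Theorem \ref{t:pursue}}
The case $\Gamma(n)=n$ is immediate, since $u\le1$. Otherwise, every trial lasts at least one round, and its shortfall stays below $R+1$. The total shortfall is therefore always at most $K(R+1)$. By the choices of $K$, $R$ and $L$, this is at most $c_1\Gamma(n)$ for an absolute constant $c_1$.

Suppose that $\theta\models M$ with $M\in\hypo_u$, and choose $N\in\net$ with $M$ contained in $N^+$. For the analysis, let all $K$ trials be played to the end. Write $f_k$ for the indicator that trial $k$ fails, and set
\[
\xi_k:=\sum_{N'\in\net}w_k(N')\phi_{k,N'}-\phi_{k,N}-\frac1{66}\Big(f_k-\frac23\Big).
\]
Condition on everything before trial $k$. The continuation of $\theta$ is a fixed environment, consistent with $N^+$ from the current state. By Proposition \ref{p:plan} and the definition of a plan, $\xi_k$ has nonnegative conditional mean. Also $|\xi_k|\le3$. By the Azuma--Hoeffding inequality, with probability at least $1-T^{-2}$,
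\[
\sum_{k=1}^K\xi_k\ge-3\sqrt{2K\ln(T^2)}.
\]
For any sequence of losses in $[-1,1]$, the regret of Hedge is at most $\ln|\net|/\eta+\eta K/2$, and it is zero if $|\net|=1$. With our choice of $\eta$,
\[
\sum_{k=1}^K\Big(\sum_{N'}w_k(N')\phi_{k,N'}-\phi_{k,N}\Big)\le\sqrt{2K\ln|\net|}.
\]
Combining the two inequalities,
\[
\sum_{k=1}^Kf_k\le\frac{2K}3+264\sqrt{2K\ln(T^2|\net|)}\le\frac{3K}4,
\]
where the last step uses $c_0\ge2(12\cdot264)^2$. So at least $K/4$ trials last $L$ rounds, and $KL/4\ge n$. $\blacksquare$

\section{Robust Linear Theorems}

\pf{Proof of Theorem \ref{t:lin}}
We use the determinant-doubling rule of \cite{APS}. Fix $u,x,\bel$, and write
\[
\Phi_t=\Phi(x_t,a_t,\bel_t(a_t)),\qquad \Sigma_t=I+\sum_{k\le t}\Phi_k^\top\Phi_k,\qquad m=Z\ln(1+LF^2).
\]
Then $\ln\det\Sigma_L\le m$. The policy works in epochs. If an epoch starts after round $s$, it picks an unrefuted $M_z\in\hypo_u$, and follows $\pi_{M_z}$ until $\det\Sigma_t>2\det\Sigma_s$. If no such model exists, no further miss is possible, and we stop counting. There are at most $\min(L,1+2m)=O(\sqrt{mL})$ epochs.

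By \eqref{eq:lin}, $z^\top\Sigma_sz\le1+2\Lambda_s(M_z)\le9/8$. For a round $t$ in the epoch, $\Sigma_s\preceq\Sigma_{t-1}$ and the ratio of their determinants is at most $2$. Hence $\Sigma_{t-1}\preceq2\Sigma_s$. Let $\zeta_t$ be the operator norm of $\Phi_t\Sigma_{t-1}^{-1/2}$. Then
\[
e_t:=D_{TV}\big(\bel_t(a_t)\to M_z(x_t,a_t)\big)\le\tfrac32\kappa\min(1,\zeta_t).
\]
Moreover, $\sum_t\min(1,\zeta_t^2)\le2\sum_t\ln(1+\zeta_t^2)\le2\ln\det\Sigma_L\le2m$. By Cauchy--Schwarz, $\sum_te_t=O(\kappa\sqrt{mL})$.

By \eqref{eq:bellman}, the conditional mean of $u-r_t+\psi_{M_z}(x_t)-\psi_{M_z}(x_{t+1})$ is at most $(B+1)e_t$. The bias terms telescope within each epoch, at a cost of at most $B$. With \eqref{eq:doob}, the expected maximum shortfall over the counted rounds is $O((B+1)\kappa\sqrt{mL})$. Markov's inequality gives the same bound on $\sdec_L(\hypo)$.

Finally, if $\mu\in M_z(x,a)$, then $\Phi(x,a,\mu)z=0$. So $\hells(\mu\to M_{z'}(x,a))\le\kappa F\|z-z'\|_2$, and a volume bound gives $\mathcal N(\hypo,\eps)\le(1+2\kappa F/\eps^2)^Z$. Apply \eqref{eq:root} with $\beta'=O(Z\ln(\kappa FT))$, and use $\spn(T)\le B$. $\blacksquare$

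\section{RMDP Theorems}

Fix $L$ and $u$. Let $\mathcal C=\{\mu\in\Delta\states\mid\mu\le C\rho\}$, and set
\[
b=B+2,\qquad d=A(C+1),\qquad\gamma=b\sqrt{dL},\qquad\lambda=\frac1{\sqrt{dL}},\qquad\Delta=7b\sqrt{\frac dL}.
\]
If $\Delta>1$, then $\sdec_L(\hypo)\le L<7b\sqrt{dL}$. We therefore assume $\Delta\le1$.

Let $w$ be a finitely supported distribution on $\hypo_u$. For a subset $\mathcal W$ of its support, define the trimmed fine
\[
J(x,a,\mu):=\min\Big\{\sum_{M\in\mathcal W'}w(M)\,\hells\big(\mu\to M(x,a)\big)\ \Big|\ \mathcal W'\subseteq\mathcal W,\ w(\mathcal W\setminus\mathcal W')\le\lambda\Big\}
\]
and the operator
\[
\mathcal TV(x):=\max_a\min_{\mu\in\mathcal C}\Big(\E_{x'\sim\mu}\big[r(x,a,x')+V(x')\big]+\gamma J(x,a,\mu)\Big)-u+\Delta.
\]

\begin{lemm}\label{l:bias}
If $w(\mathcal W)\ge1/4$, there is a function $V:\states\to[0,B+1]$ with $V\le\mathcal TV$.
\end{lemm}

Apply $\mathcal T$ and then clip to $[0,B+1]$. This is a continuous map of a cube to itself, so it has a fixed point $V$. Wherever $V(x)>0$, we have $V(x)\le\mathcal TV(x)$. It suffices to derive a contradiction from the assumption that $V(x_0)=0$ for some $x_0$.

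Let $\mu_{x,a}$ attain the minimum in $\mathcal TV(x)$ for the action $a$. Write $J_{x,a}=J(x,a,\mu_{x,a})$ and $e^M_{x,a}=D_{TV}(\mu_{x,a}\to M(x,a))$. Call $x$ \emph{low} if $V(x)<B+1$. At a low state, $V(x)\ge\mathcal TV(x)$.

Fix $M\in\mathcal W$ and put $f=V-\psi_M$. If $x$ is low and $a=\pi_M(x)$, then subtracting \eqref{eq:bellman} and using $v_M\ge u$ gives
\[
f(x)-\E_{\mu_{x,a}}[f]\ge\Delta+\gamma J_{x,a}-b\,e^M_{x,a}.
\]
If $x$ is not low, then $f(x)-f(x_0)\ge1\ge\Delta$.

Consider the Markov chain that moves from a low state $x$ according to $\mu_{x,\pi_M(x)}$, and from any other state to $x_0$. Let $q^M$ be a stationary distribution. Every transition distribution is dominated by the measure $m=C\rho+\delta_{x_0}$, so $q^M\le m$. Put $q^M_{x,a}=q^M(x)$ if $x$ is low and $a=\pi_M(x)$, and $q^M_{x,a}=0$ otherwise. Averaging the two inequalities under $q^M$ makes the left sides cancel, and leaves
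\begin{equation}\label{eq:stat}
\Delta\le\sum_{x,a}q^M_{x,a}\big(b\,e^M_{x,a}-\gamma J_{x,a}\big).
\end{equation}

Let $\bar q_{x,a}=\sum_{M\in\mathcal W}w(M)q^M_{x,a}$. For each $x,a$, split $\mathcal W$ into the set $\mathcal W'$ that attains $J_{x,a}$ and the remainder. Use Cauchy--Schwarz and $D_{TV}^2\le2\hells$ on the first part, and $e^M_{x,a}\le1$ on the second. This gives
\begin{align*}
b\sum_{M\in\mathcal W}w(M)q^M_{x,a}e^M_{x,a}
&\le b\sqrt{2m(x)\bar q_{x,a}J_{x,a}}+b\lambda m(x)\\
&\le\gamma\bar q_{x,a}J_{x,a}+\Big(\frac{b^2}{2\gamma}+b\lambda\Big)m(x).
\end{align*}
Multiply \eqref{eq:stat} by $w(M)$ and sum over $\mathcal W$. Since $\sum_{x,a}m(x)=d$, we obtain
\[
\frac\Delta4\le d\Big(\frac{b^2}{2\gamma}+b\lambda\Big)=\frac32\,b\sqrt{\frac dL}.
\]
This contradicts the definition of $\Delta$. $\blacksquare$

\pf{Proof of Theorem \ref{t:rmdp}}
Fix a start state and a belief $\bel$, and let $R=88b\sqrt{dL}$. There are finitely many deterministic $L$-round policies. By the minimax theorem, it suffices to find, for each finitely supported $w\in\Delta\hypo_u$, a policy with $\sum_Mw(M)\prob(\Miss(M))\le1/2$.

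Let $\mathcal W_t$ be the set of models in the support of $w$ that are unrefuted before round $t$. Call the round \emph{active} if $w(\mathcal W_t)\ge1/4$. The active rounds form an initial segment, which we divide into epochs. At the start of an epoch, set $\mathcal W=\mathcal W_t$ and take $V$ from Lemma \ref{l:bias}. Play an action that attains the maximum in $\mathcal TV(x_t)$, for as long as $w(\mathcal W\setminus\mathcal W_t)\le\lambda$. There are at most $1+1/\lambda$ epochs.

Define
\[
i_t:=\sum_{M\in\mathcal W_t}w(M)\,\hells\big(\bel_t(a_t)\to M(x_t,a_t)\big).
\]
A model contributes only until it is refuted, so $\sum_ti_t\le17/16<2$.

In an active round, let $\mu$ be a point of $\mathcal C$ nearest to $\bel_t(a_t)$ in Hellinger distance. Every $M(x_t,a_t)$ is contained in $\mathcal C$, so $D_H(\bel_t(a_t),\mu)\le D_H(\bel_t(a_t)\to M(x_t,a_t))$ for every $M$. Averaging the squares over $\mathcal W_t$ gives $\hells(\bel_t(a_t),\mu)\le4i_t$. The triangle inequality and the choice $\mathcal W'=\mathcal W_t$ give $J(x_t,a_t,\mu)\le4i_t$.

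We have $V\le\mathcal TV$, and $r+V$ takes values in $[0,b]$. So the conditional mean of $u-r_t+V(x_t)-V(x_{t+1})$ is at most
\[
\Delta+4\gamma i_t+b\sqrt{8i_t}.
\]
Sum over the active rounds, telescope within the epochs, and use Cauchy--Schwarz and \eqref{eq:doob}. The expected maximum shortfall over the active rounds is at most
\[
L\Delta+8\gamma+4b\sqrt L+b(1+1/\lambda)+b\sqrt L\le22b\sqrt{dL}=R/4.
\]
Thus $\tau$ is an active round with probability at most $1/4$. If $\tau\le L$ is not active, the missed models all belong to $\mathcal W_\tau$, which has mass less than $1/4$. Therefore $\sum_Mw(M)\prob(\Miss(M))\le1/2$, which proves the bound on the coefficient.

The bounds for finite classes follow from \eqref{eq:root} and $\spn(T)\le B$. $\blacksquare$

\end{document}
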